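# The Nonparametric MLE for Poisson Means, Prior by Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Hellinger risk of the unrestricted Kiefer–Wolfowitz estimator at every Poisson mixture, with no assumption on the prior. Up to universal constants and an additive term of order $\sqrt{\log n}\,\log\log n$, the total risk is a sum of two explicit quantities. One is the number of atoms needed to approximate the prior. The other is the length that the data occupy on the square-root scale. For bounded priors the additive term is not needed. We then show that at sparse and discrete bounded priors the resulting empirical Bayes rule has regret of exact order $(\log n/\log\log n)^{3/2}$, whereas Robbins' rule has regret of order $(\log n/\log\log n)^2$.

## 1. Introduction

We observe independent counts $Y_i\sim Po(\lambda_i)$ and wish to estimate their means under total squared error. If the means are sampled from a prior $G$, the best rule is
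$$\delta^G(y)=\frac{(y+1)f_G(y+1)}{f_G(y)},\qquad f_G=\int p_\lambda\,dG(\lambda),\qquad p_\lambda(y)=\frac{e^{-\lambda}\lambda^y}{y!}.$$
Robbins (1956) replaced $f_G$ by the empirical frequencies. The main alternative is $\delta^{\hat G}$, where $\hat G$ is the nonparametric maximum likelihood estimator (NPMLE) of Kiefer and Wolfowitz (1956). The *regret* of a rule is the excess of its total risk over the Bayes risk.

Put $\ell_n=\log n/\log\log n$. Brown, Greenshtein and Ritov (2013), henceforth BGR, proved that Robbins' rule has regret of exact order $\ell_n^2$ at all bounded priors that do not collapse to zero. They noted that this is poor when the prior is sparse and discrete. They suggested that the NPMLE is at its best there, but did not study its asymptotics.

Much of the later theory concerns the worst case over a class of priors. Polyanskiy and Wu (2021) showed that $\ell_n^2$ is the minimax order for bounded priors. Jana, Polyanskiy and Wu (2022) attained it with an NPMLE restricted to a known interval, and also treated subexponential priors. Shen and Wu (2022) treated moment classes up to logarithmic factors.

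Less is known at an individual prior. For normal mixtures with $k$ atoms, Saha and Guntuboyina (2020) bounded the Hellinger risk by $k/n$ times logarithmic factors. Zhang and Volgushev (2026) obtained parametric rates at finitely supported priors, provided that the likelihood is maximized over a known compact set. Hartigan (1985) had observed, for normal mixtures, that the likelihood ratio diverges without such a restriction. Spatially local Hellinger bounds appear in arXiv:2612.29396.

We give upper and lower bounds at every prior on $[0,\infty)$ for the estimator in its original form, with no restriction and no tuning.

**Example 1:** Let all the means equal 10, as in the opening example of BGR. Theorem 1 shows that the squared Hellinger risk of the NPMLE has order $\sqrt{\ell_n}/n$, so it is not parametric. Theorem 2 shows that its regret has order $\ell_n^{3/2}$. The NPMLE thus improves on Robbins' rule, by a factor of order $\sqrt{\ell_n}$.

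Section 2 introduces notation and Section 3 states the main theorem. Section 4 replaces the Poisson noise by normal noise. Sections 5 and 6 prove the upper and lower bounds. Section 7 treats the regret.

## 2. The nonparametric MLE

As in the asymptotic section of BGR, the sample size $N_+$ is Poisson with mean $n$. We take $n\ge16$, and exclude the trivial prior concentrated at 0. The frequencies $N(y)=\#\{i:Y_i=y\}$ are independent Poisson variables with means $\mu(y)=nf_G(y)$. Write $\delta=\delta^G$ and $\xi=(N-\mu)/\sqrt\mu$.

Let $\mathcal K$ be the cone of sequences $g=\int p_\lambda\,d\nu$, where $\nu$ is a finite positive measure on $[0,\infty)$. For a set $A$ of integers put $g(A)=\sum_Ag$, and
$$x_g=\frac g\mu-1,\qquad v_g=\frac{g-\mu}{\sqrt\mu},\qquad h_A^2(g)=\sum_A(\sqrt g-\sqrt\mu)^2 .$$
A subscript $A$ on a norm or inner product also restricts the sum to $A$. We omit it for the full sum. The positive constants $c,C$ may change from line to line, and are universal unless we say otherwise.

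The sequence $\hat\mu=N_+f_{\hat G}$ maximizes $\sum(N\log g-g)$ over $\mathcal K$. We write $\hat x,\hat v,\hat h$ when $g=\hat\mu$. The atoms of $\hat G$ lie in $[0,\max_iY_i]$, and
$$\sum_yp_\lambda(y)\Big(\frac{N(y)}{\hat\mu(y)}-1\Big)\le0\quad\text{for all }\lambda\ge0,\text{ with equality at the atoms}\tag{1}$$
(Simar, 1976; Lindsay, 1983). Here $0/0=0$. Hence
$$\sum(g-\hat\mu)(N/\hat\mu-1)\le0,\qquad g\in\mathcal K.\tag{2}$$
Let $\psi(x)=2x/(2+x)$, so that $\psi(x)\ge x/(1+x)$. Taking $g=\mu$ gives the basic inequality for convex models (van de Geer, 2000):
$$\hat h^2\le V^2:=\sum\frac{(\hat\mu-\mu)^2}{\hat\mu+\mu}\le\sum(N-\mu)\psi(\hat x).\tag{3}$$
Also $V^2\le2\hat h^2$.

For $g\in\mathcal K$ the sequence $y!\,g(y)$ is log-convex. Thus $\delta$ is nondecreasing, and $g/p_\lambda$ is convex for every $\lambda>0$. Call $I_j=\{j^2,\dots,(j+1)^2-1\}$ a *cell*. If $r\ge1$, $j\ge2r+2$ and $y\in I_j$, convexity of $g/p_y$ gives
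$$g\ge e^{-Cr^2}g(y)\ \text{ on the $r$ cells to the left of $I_j$, or on the $r$ cells to its right.}\tag{4}$$

## 3. The risk at an arbitrary prior

Let $H^2(f,f')=\sum(\sqrt f-\sqrt{f'})^2$. Define
$$D=D_n(G)=\inf\big\{k+nH^2(f_{G'},f_G):\ k\ge1,\ G'\text{ has at most $k$ atoms}\big\},$$
$$T=T_n(G)=1+\sum_{y\ge0}\min\big\{nf_G(y),\,(y+1)^{-1/2}\big\}.$$
Put $r_n=\sqrt{\log n}\,\log\log n$. For $0<a\le b$, let $\mathcal G(a,b)$ be the set of priors on $[0,b]$ with mean at least $a$.

**Theorem 1.** *For every $n\ge16$ and every prior $G$ on $[0,\infty)$,*
$$c(D+T)-Cr_n\ \le\ n\,\mathbb E H^2(f_{\hat G},f_G)\ \le\ C(D+T+r_n).$$
*The middle term is also at least $cT-C$. If $G\in\mathcal G(a,b)$ and $n\ge n_0(a,b)$, then*
$$n\,\mathbb EH^2(f_{\hat G},f_G)\asymp D+\sqrt{\ell_n},$$
*with constants depending only on $a$ and $b$.*

For example, if $G$ has $k$ atoms, located anywhere, then $D\le k$ and $T\le Ck\sqrt{\log n}$. This follows from the bound $p_\lambda(y)\le C(y+1)^{-1/2}e^{-(\sqrt y-\sqrt\lambda)^2}$. The order $k\sqrt{\log n}$ is attained by $k\le\sqrt n$ equal atoms that are sufficiently far from each other and from zero.

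Since $\hat h^2=(\sqrt{N_+}-\sqrt n)^2+\sqrt{nN_+}\,H^2(f_{\hat G},f_G)$, it suffices to prove the bounds for $\mathbb E\hat h^2$. We do this in the next three sections.

## 4. Reduction to normal noise

### 4.1 Step 1: a partition

Put $s(y)=\log\{\mu(y+1)/\mu(y)\}=\log\{\delta(y)/(y+1)\}$. For a dyadic interval of integers $Q$, of length $q\ge2$, let $rQ$ be the concentric interval of length $rq$. Call $Q$ *flat* if
$$5Q\subset[q^2,\infty)\qquad\text{and}\qquad |s|\le1/q\ \text{ on }5Q.$$
The *blocks* are the maximal dyadic intervals that are flat or are singletons. They partition the nonnegative integers. Put $Q^+=3Q$ for a flat block and $Q^+=Q$ for a singleton. On $Q^+$ the sequence $\mu$ is constant up to a bounded factor.

If $Q^+$ and $Q'^+$ meet, then $|Q'|\ge|Q|/8$, since otherwise the parent of $Q'$ would be flat. Thus the sets $Q^+$ have bounded overlap, and such neighbouring blocks have comparable masses.

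Write $m_Q=\mu(Q)$, $y_Q=\min Q$ and $t_Q=\sqrt{y_Q+1}\,\max_Q\mu$. Call $Q$ *dense* if $m_Q\ge1$; this implies $t_Q\ge1$. Let $\Omega$ be the union of the dense blocks. It is a finite set.

**Lemma 1.** *For $t\ge1$,*
$$\sum_{Q:\,t_Q\ge t}m_Q^{-1/4}\le Ct^{-1/4}T .$$
*Moreover $\mu(\Omega^c)\le CT$, and at most $CT$ cells meet $\Omega$.*

*Proof.* Let $q=|Q|$ and $\rho_Q=\sqrt{y_Q+1}/q\ge1$, so that $m_Q\asymp t_Q/\rho_Q$. We show that, for $i,l\ge0$, at most $C2^{-l}T$ blocks have $t_Q\in[2^i,2^{i+1})$ and $\rho_Q\in[2^l,2^{l+1})$. Summing over $i$ and $l$ then gives the display.

Each such block contributes at least $c2^{-l}$ to $T$. This settles the case of bounded $l$.

For large $l$, the parent of $Q$ satisfies the first condition for flatness, so it fails the second. Take a pair $\{y',y'+1\}$ nearest to $Q$ with $|s(y')|>1/(2q)$, and let $z$ be its point nearest to $Q$. Then $z$ is within $10q$ of $Q$, and $\mu(z)\asymp\max_Q\mu$.

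Let $U_Q$ be the interval of length $\lfloor z/(10q)\rfloor$ that starts at $z$ and runs to the right if $s(y')>0$, and to the left otherwise. Since $\delta$ is nondecreasing, $\mu$ grows along $U_Q$ by a factor of at least $e^{1/(4q)}$ per step. In particular, $U_Q$ contributes at least $c2^l$ to $T$.

Suppose that two of these intervals, with the same $i$, $l$ and direction, intersect. Their blocks have comparable lengths, and $\mu$ has comparable values at their starting points. By the growth just established, the starting points are within $Cq$ of each other. The intervals therefore have bounded overlap, and the count follows.

Blocks with $t_Q<1$ have total mass at most $CT$. The other non-dense blocks satisfy $m_Q\le m_Q^{-1/4}$. Hence $\mu(\Omega^c)\le CT$. Finally, $\mu(y)\ge c/\sqrt{y+1}$ on $\Omega$. By (4), every cell with $j\ge4$ that meets $\Omega$ has a neighbour contributing at least $c$ to $T$. ∎

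### 4.2 Step 2: linearization

Fix a large universal constant $C_1$. A dense block is *regular for* $g$ if $g\le C_1\mu$ on $2Q$ (on $Q$, for a singleton). Let $F(g)$ be the union of these blocks. On a given block, $\|u\|_{BV}$ denotes $\max|u|$ plus the total variation of $u$.

**Lemma 2.** *On an extended probability space there are independent standard normal variables $\gamma(y)$ and nonnegative variables $X_Q,\Xi_Q$ with the following properties. We have $\mathbb E\Xi_Q\le Cm_Q^{-1/4}$ for dense blocks, and $\mathbb E\Xi_Q=2m_Q$ for the others. For every dense $Q$, every $g\in\mathcal K$ and every $\eta\in(0,1]$:*

*(a) For any sequence $u$, $\ |\sum_Q(N-\mu)u|+|\sum_Q\sqrt\mu\,\gamma u|\le X_Q\|u\|_{BV}$. Also $X_Q\le\eta m_Q+\eta^{-3}\Xi_Q$ and $X_Q^2/m_Q\le m_Q+\Xi_Q$.*

*(b) $\|g/\mu\|_{BV}\le C\max_Q(g/\mu)\le Cg(Q^+)/m_Q$, and $\|\psi(x_g)\|_{BV}\le C$.*

*(c) If $Q$ is not regular for $g$, then $m_Q\le Ch^2_{Q^+}(g)$.*

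*(d) If $Q$ is regular for $g$, then*
$$\Big|\sum_Q(N-\mu)x_g-\langle\gamma,v_g\rangle_Q\Big|+\Big|\sum_Q(N-\mu)\{\psi(x_g)-x_g\}\Big|\le C\eta h_Q^2(g)+C\eta^{-3}\Xi_Q .$$

*Further, for every block:*

*(e) $N(Q)\le2m_Q+\Xi_Q$ and $\sum_QN\min(x_g^2,1)\le Ch_{Q^+}^2(g)+C\Xi_Q$.*

By Lemma 1, $\Xi=\sum_Q\Xi_Q$ has mean at most $CT$.

*Proof.* A unit Poisson process $\Pi$ and a Brownian motion $B$ can be coupled so that
$$\mathbb E\sup_{t\le m}|\Pi(t)-t-B(t)|^2\le C\log^2(2+m)$$
(Komlós, Major and Tusnády, 1975, 1976). Apply this independently to the blocks, letting $\sqrt\mu\,\gamma$ be the Brownian increments. With maxima over subintervals $J$ of $Q$, put
$$X_Q=\max_J\Big|\sum_J(N-\mu)\Big|+\max_J\Big|\sum_J\sqrt\mu\,\gamma\Big|,\qquad Z_Q=\max_J\Big|\sum_J(N-\mu-\sqrt\mu\,\gamma)\Big| .$$
Set $\Xi_Q=X_Q^4m_Q^{-3}+Z_Q^{4/3}m_Q^{-1/3}$ for dense blocks, and $\Xi_Q=N(Q)+m_Q$ otherwise. The moment bound follows from Doob's inequality and the coupling. Summation by parts and Young's inequality give (a).

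Parts (b) and (c) are immediate for singletons. For a flat block put $A_g=g/p_{y_Q}$. This is a positive mixture of exponentials on $5Q$, and $|\Delta\log A_\mu|\le4/q$ there, where $\Delta$ is the forward difference.

By convexity, $A_g$ is at least $\max_{2Q}A_g$ on $q/2$ points of $3Q$. This gives (c) when $C_1$ is large, and the bound on the maximum in (b). The variation bounds hold because $A_g$ has at most two monotone pieces and $\log A_\mu$ has bounded variation. For $\psi$ we also use that $t\mapsto\psi(e^t-1)$ has derivative between $0$ and $Ce^{-|t|}$.

Now let $Q$ be regular, and put $\epsilon^2=q^{-1}\sum_Qx_g^2\le C\min\{1,h_Q^2(g)/m_Q\}$. If $Q$ is flat, the inequality $\cosh t-1\le r^{-2}(\cosh rt-1)$, with $r=q/2$, shows that the second differences of $A_g$ on $Q$ are at most $Cq^{-2}\max_{2Q}A_g$. By convexity its first differences are at most $Cq^{-1}\max_{2Q}A_g$ in absolute value. The same holds for $A_\mu$, so $|\Delta^2x_g|\le C/q^2$.

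The interpolation inequality $\|\Delta x\|^2\le C(\|x\|\,\|\Delta^2x\|+q^{-2}\|x\|^2)$ on $Q$ now gives $q\|\Delta x_g\|^2\le C\epsilon$. By Cauchy–Schwarz,
$$\|x_g\|_{BV}\le C\epsilon^{1/2},\qquad\|x_g^2\|_{BV}+\|\psi(x_g)-x_g\|_{BV}\le C\epsilon^{3/2}.$$
These bounds are trivial for singletons. The left side of (d) is thus at most $C(Z_Q\epsilon^{1/2}+X_Q\epsilon^{3/2})$, and Young's inequality proves (d).

The first part of (e) follows from (a) and the definition of $\Xi_Q$. The second part follows from the bound on $\|x_g^2\|_{BV}$ for regular blocks, from (c) for other dense blocks, and from the definition for the rest. ∎

## 5. The upper bound

### 5.1 Step 1: a cone of exponentials

The following lemma is the main point of the proof. Its bound does not depend on the number or the positions of the exponentials that are projected out.

Let $W$ be positive and log-concave on a finite integer interval $I$, and put $\phi_\theta(y)=e^{\theta y}\sqrt{W(y)}$. Let $\pi_\theta=\phi_\theta^2$, extended by zero outside $I$, and let $z(\theta)$ be its smallest mode. Let $w(\theta)$ be the least integer $w\ge1$ for which both $\pi_\theta(z\pm w)\le\pi_\theta(z)/e$. Let $\theta_0$ be the value at which the first two terms of $\pi_\theta$ are equal.

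**Lemma 3.** *Let $S\subset\mathbb R$ be finite and nonempty, with $2|S|<|I|$. Let $P$ be the projection of $\mathbb R^I$ onto the orthogonal complement of $\{\phi_\sigma,\,y\phi_\sigma:\sigma\in S\}$. Let $\Theta$ be a union of $J_0$ intervals, and put*
$$\Gamma(\beta)=\sup\Big\{\langle\beta,u\rangle:\ u=P\int_\Theta\phi_\theta\,d\tau(\theta),\ \ \tau\ge0,\ \ \|u\|\le1\Big\}.$$
*If $\beta$ is a centred random vector with covariance at most the identity, then*
$$\mathbb E\,\Gamma(\beta)^2\le CJ_0+C\int_\Theta w(\theta)\min(1,e^{\theta-\theta_0})\,d\theta .$$

*Proof.* We first show that $\langle P\phi_\theta,P\phi_{\theta'}\rangle\ge0$, by a standard total positivity argument (Karlin, 1968). By the Cauchy–Binet formula, this inner product is a positive multiple of $\sum_Ad_A(\theta)d_A(\theta')$. Here $A$ runs over the subsets of $I$ of size $2|S|+1$, and $d_A(\theta)$ is the determinant of the vectors $\phi_\sigma,y\phi_\sigma,\phi_\theta$ restricted to $A$. Each $d_A$ is an exponential sum with $2|S|+1$ terms, and has a double zero at every point of $S$. By Descartes' rule it does not change sign.

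The same rule shows that $P\phi_\theta/\prod_S(\theta-\sigma)^2$ never vanishes. So $u_\theta=P\phi_\theta/\|P\phi_\theta\|$ extends to a smooth curve on the unit sphere. We now bound its speed.

Fix $\theta\notin S$, and write $\pi=\pi_\theta$. Let $\mathcal V$ be the span of the functions $e^{(\sigma-\theta)y}$ and $ye^{(\sigma-\theta)y}$, $\sigma\in S$. With distances in $L^2(\pi)$,
$$\|\dot u_\theta\|=\frac{\operatorname{dist}(y,\ \mathcal V+\text{constants})}{\operatorname{dist}(1,\ \mathcal V)} .$$
By log-concavity, the sum of $\pi$ from any point $y$ outwards, away from the mode, is at most $Cw\pi(y)$. Summation by parts and Cauchy–Schwarz on each side of the mode therefore give Hardy's inequality: for any sequence $f$,
$$\sum\pi\,\{f-f(z)\}^2\le Cw^2\sum_y\min\{\pi(y),\pi(y+1)\}\,\{\Delta f(y)\}^2\le Cw^2\min(1,e^{2(\theta-\theta_0)})\sum\pi\,(\Delta f)^2 .$$
The operator $\Delta$ maps $\mathcal V$ onto itself. Given $v\in\mathcal V$, choose $\tilde v\in\mathcal V$ with $\Delta\tilde v=v$, and take $f=y-\tilde v$. Then $\Delta f=1-v$, and minimizing over $v$ yields
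$$\|\dot u_\theta\|\le Cw(\theta)\min(1,e^{\theta-\theta_0}).$$

Cut the curve over $\Theta$ into arcs $\alpha$ of length at most $1/2$. The number of arcs needed is bounded by the right side of the lemma. Inner products are nonnegative everywhere, and at least $1/2$ within an arc. Hence $\|\int u_\theta\,d\tau\|^2\ge\frac12\sum_\alpha\tau(\alpha)^2$ for $\tau\ge0$, and so
$$\Gamma(\beta)^2\le2\sum_\alpha\sup_{\theta\in\alpha}\langle\beta,u_\theta\rangle^2 .$$
Integrating the derivative along an arc shows that each supremum has mean at most $9/4$. ∎

### 5.2 Step 2: the linear term

**Lemma 4.** *There is a random variable $\Upsilon\ge\Xi+T$, with $\mathbb E\Upsilon\le C(T+r_n)$, such that*
$$\langle\gamma,v_g\rangle_F\le C\sqrt D\,h(g)+C\eta\{h^2(g)+D+\mu(\Omega\setminus F)\}+C\eta^{-3}\Upsilon$$
*for all $g\in\mathcal K$, all $\eta\in(0,1]$ and all unions of blocks $F\subset F(g)$. For $G\in\mathcal G(a,b)$ and large $n$, we may take $\mathbb E\Upsilon\le C(a,b)\,T$.*

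*Proof.* Write $h=h(g)$. Fix $\mu_0\in\mathcal K$ with $k$ atoms and $k+h^2(\mu_0)\le2D$. Put $y_1=\lceil\sqrt{\log n}\,\rceil$. Let $\Omega'$ be the union of the blocks of $F(\mu_0)$ that lie in $[y_1,\infty)$, and put $F'=F\cap\Omega'$.

The blocks of $F$ that start below $y_1$ contribute at most $Ch\|\gamma\|_{[0,2y_1]}$. By Lemma 2(a)–(c), those that are not regular for $\mu_0$ contribute at most $C\eta D+C\eta^{-3}\Xi$. It remains to treat a nonempty $F'$.

*Removing distant atoms.* Let $\Lambda$ be the union of the intervals $[j^2,(j+1)^2)$ for which $I_j$ meets $\Omega$. There are at most $CT$ of them. Write $g=g_0+g_1$, splitting the mixing measure between $\Lambda$ and its complement.

Each $p_\lambda$ gives mass at least $c$ to the cell containing $\lfloor\lambda\rfloor$. Thus $\sum g_1\le Cg(\Omega^c)\le C(h^2+T)$. Since $g_1\le C_1\mu$ on $F'$, Lemma 2(a),(b) gives
$$\langle\gamma,g_1/\sqrt\mu\rangle_{F'}\le C\eta(h^2+T)+C\eta^{-3}\Xi .\tag{5}$$

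*Choosing the weight.* Let $I$ be the smallest interval containing $F'$. Define $\tilde M$ on $I$ by log-linear interpolation of $y!\mu(y)$ between the points of $F'$, and put $\tilde\mu=\tilde M/y!$. By log-convexity, $\mu\le\tilde\mu$ and $g,\mu_0\le C_1\tilde\mu$ on all of $I$.

Write $[u]=u/\sqrt{\tilde\mu}\in\mathbb R^I$. It follows that
$$\|[g_0-\mu]\|\le C(h+\sqrt T),\qquad\|[\mu_0-\mu]\|\le C\sqrt D .$$
The vector $[p_\lambda]$ is proportional to $\phi_{\log\lambda}$ for the log-concave weight $W=1/(y!\tilde M)$. An atom at zero contributes nothing on $I$.

Take $\Theta=\log(\Lambda\setminus\{0\})$. Let $S$ have between 1 and $k$ points and contain the logarithms of the positive atoms of $\mu_0$. Then $P[\mu_0]=0$, where $P=0$ if $2|S|\ge|I|$. Hence
$$[g_0-\mu]=(1-P)[g_0-\mu]+P[g_0]+P[\mu_0-\mu].$$
Put $\beta=\gamma1_{F'}$, and let $e$ be a unit vector parallel to $P[\mu_0-\mu]$. With $\Gamma_1=\|(1-P)\beta\|$ and $\Gamma_2=\Gamma(\beta)+|\langle\beta,e\rangle|$, we obtain
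$$\langle\gamma,v_{g_0}\rangle_{F'}\le C\Gamma_1(h+\sqrt T)+C\Gamma_2(h+\sqrt D+\sqrt T).\tag{6}$$
The variables $\Gamma_1,\Gamma_2$ depend only on $F'$ and $\gamma$, and are 1-Lipschitz in $\gamma$. For fixed $F'$ we have $\mathbb E\Gamma_1\le\sqrt{2k}$.

*The integral in Lemma 3.* We claim that it is at most $C(T+r_n)$. Write $\lambda=e^\theta$ and $z=z(\theta)\ge y_1$. The factor $1/y!$ in $W$ gives $w\le C\sqrt z$.

The range $\theta<\theta_0-1$ contributes at most $C$, since $w=1$ there. The range $z\le e^3\lambda$ contributes at most $C\int_\Lambda\lambda^{-1/2}d\lambda\le CT$.

Suppose then that $\theta\ge\theta_0-1$ and $z>e^3\lambda$. Extend $\tilde M$ by $y!\mu(y)$ to the left of $I$. The ratio $\tilde\delta(y)=\tilde M(y+1)/\tilde M(y)$ is nondecreasing, and is constant across each gap of $F'$. The definitions of $z$ and $\theta_0$ give
$$z\,\tilde\delta(z-1)\le e^2\lambda^2 .\tag{7}$$
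Let $y'\ge z$ be the first point of $F'$ at or after $z$. Then $\tilde\delta\le e^2\lambda^2/z$ on $[0,y')$, and therefore
$$ce^{-y'}\le\mu(y')\le n\,(e^2\lambda^2/z)^{y'}/y'!\le n(\lambda/z)^{y'} .$$
It follows that $z\log(z/\lambda)\le C\log n$.

Thus $z$ lies in one of $C\log\log n$ dyadic ranges $[Z,2Z)$ with $y_1\le Z\le C\log n$. In each range, $\theta$ is confined to an interval of length $C\log n/Z$. If $\sigma_\theta^2$ is the variance of the normalized $\pi_\theta$, then $w\le C(1+\sigma_\theta)$. The mean of this law is at most $CZ$ and has derivative $2\sigma_\theta^2$. By Cauchy–Schwarz the range contributes at most
$$C\frac{\log n}Z+C\Big(\frac{\log n}Z\cdot Z\Big)^{1/2}\le C\sqrt{\log n}.$$
This proves the claim. Hence $\mathbb E\Gamma_2\le C\sqrt{T+r_n}$.

*Uniformity in $F'$.* Put $\operatorname{pen}(F')=\sum_{Q\subset\Omega'\setminus F'}\log m_Q$. By Lemma 1,
$$\sum_{F'}e^{-\operatorname{pen}(F')}\le\prod_{Q\subset\Omega}(1+1/m_Q)\le e^{CT}.$$
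Gaussian concentration and a union bound give a variable $\zeta\ge0$, with $\mathbb E\zeta^2\le CT$, such that
$$\Gamma_i\le\mathbb E\Gamma_i+\sqrt{2\operatorname{pen}(F')}+\zeta\qquad\text{for $i=1,2$ and all }F' .$$
For $m\ge1$ we have $\log m\le C\eta^2m+C\eta^{-1}m^{-1/4}$. So $\operatorname{pen}(F')\le C\eta^2\mu(\Omega\setminus F)+CT/\eta$.

Insert these bounds in (6), add (5), and apply Young's inequality. This proves the lemma with
$$\Upsilon=\Xi+T+r_n+\zeta^2+\|\gamma\|^2_{[0,2y_1]}.$$

*Bounded priors.* In this paragraph constants may depend on $a$ and $b$. We have $a_0\le\delta\le b$, where $a_0=ae^{-b}$. Thus
$$L=\max\{y:\mu(y)\ge1\}\sim\ell_n,\qquad T\asymp\sqrt L,\qquad \Omega,\Lambda\subset[0,2L].$$
Take $y_1=1$. For $\theta\ge\theta_0-1$, inequality (7) still holds, and gives $w\le C\lambda$. For $\lambda>C\sqrt L$ we have $w=1$. The integral is therefore at most $C(\sqrt L+\log L)$, and $r_n$ can be dropped from $\Upsilon$. ∎

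### 5.3 Step 3: conclusion

Split the right side of (3) into three parts. The set $\Omega^c$ contributes at most $2\Xi$. By Lemma 2(a)–(c), the set $\Omega\setminus F(\hat\mu)$ has mass at most $C\hat h^2$, and contributes at most $C\eta\hat h^2+C\eta^{-3}\Xi$. On $F(\hat\mu)$ apply Lemmas 2(d) and 4. We obtain
$$\hat h^2\le C\sqrt D\,\hat h+C\eta(\hat h^2+D)+C\eta^{-3}\Upsilon .$$
A small universal $\eta$ gives $\hat h^2\le C(D+\Upsilon)$. This proves the upper bounds in Theorem 1.

## 6. The lower bounds

### 6.1 The approximation term

We show that
$$D\le C\,\mathbb E\hat h^2+C\,\mathbb E\Upsilon .\tag{8}$$
We may assume that $D/T$ exceeds a large constant. Two classical facts are needed.

- The integrals of any $m$ integrable functions against a positive measure can be matched by a positive measure with at most $m$ atoms (Richter, 1957).
- If $\mathcal S$ lies on the sphere of radius $R$, and $\mathsf A$ is a standard normal matrix with $m$ rows, then $\mathbb E\inf_{\mathcal S}\|\mathsf Av\|\ge cR\sqrt m-\mathbb E\sup_{\mathcal S}\langle\gamma,v\rangle$ (Gordon, 1988).

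Call a dense block a *boundary block* if $Q^+\not\subset\Omega$. Such blocks have bounded mass, so by Lemma 1 there are at most $CT$ of them. Let $\mathcal B$ be the convex set of $g\in\mathcal K$ that give the same mass as $\mu$ to $\Omega$, to $\Omega^c$, and to $Q^+$ for each boundary block. Regard $v_g$ as a vector in $\mathbb R^\Omega$, and put
$$\mathcal S=\{v_g:\ g\in\mathcal B,\ \|v_g\|_\Omega^2=D/4\}.$$

Let $\mathsf A$ be any matrix with $\lfloor D/4\rfloor$ rows. By Richter's theorem, some $g\in\mathcal B$ with at most $D/2$ atoms has $\mathsf Av_g=0$. By the definition of $D$,
$$\|v_g\|_\Omega^2\ge h^2(g)-2\mu(\Omega^c)\ge D/2-CT\ge D/4 .$$
Shrinking $g$ towards $\mu$ shows that the kernel of $\mathsf A$ meets $\mathcal S$. Gordon's inequality therefore allows us to choose $g^*\in\mathcal B$, depending on $\gamma$, with $v_{g^*}\in\mathcal S$ and $\mathbb E\langle\gamma,v_{g^*}\rangle_\Omega\ge cD$.

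For $0<t\le1/2$ put
$$g=\mu+t(g^*-\mu),\qquad F=F(g)\cap F(\hat\mu),\qquad B=\hat h^2+t^2D+\Upsilon .$$
By Lemmas 1 and 2, each of $h^2(g)$, $\mu(F^c)$, $g(F^c)$ and $N(F^c)$ is at most $CB$.

Consider the summands in (2). Outside $F$ they are at least $-N-g$. On $F$, since $x_g\ge-1/2$, they equal
$$(N-\mu)(x_g-\hat x)+N\,\frac{\hat x(\hat x-x_g)}{1+\hat x}\ \ge\ (N-\mu)(x_g-\hat x)-\tfrac12Nx_g^2 .$$
Lemma 2(d),(e) now gives $\langle\gamma,v_g\rangle_F\le\langle\gamma,\hat v\rangle_F+CB$.

By Lemma 2(b), $\|x_g\|_{BV}\le C$ on a boundary block. On any other dense block, $\|x_g\|_{BV}\le C(1+\|v_g\|_{Q^+}/\sqrt{m_Q})$. Lemma 2(a) then gives $\langle\gamma,v_g\rangle_{\Omega\setminus F}\le CB$.

Add these two bounds, apply Lemma 4 to $\hat\mu$, and take expectations:
$$ctD\le C(t^2+\eta)D+C\eta^{-3}\big(\mathbb E\hat h^2+\mathbb E\Upsilon\big).$$
Choosing first $t$ and then $\eta$ small proves (8).

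### 6.2 The length term

We show that $\mathbb E\hat h^2\ge cT-C$. As in Hartigan (1985), the source of the error is a large family of nearly independent directions in which an atom can be added.

Let $\lambda_j^2=(j^2+1)\delta(j^2)$, and let $\varphi_j$ be the unit vector proportional to $p_{\lambda_j}/\sqrt\mu$. Its successive ratios are $\lambda_j/\sqrt{(y+1)\delta(y)}$. Since $\delta$ is nondecreasing,
$$\|\varphi_j\|_{I_i}\le Ce^{-c|i-j|}.$$

Let $d$ be large. Take $J$ distinct cells whose $d$-neighbourhoods, measured in cells, lie in $\Omega$. Let $A$ be a set containing these neighbourhoods. For each of the chosen cells, $\|\varphi_j\|_\Omega^2\ge1/2$. Lemma 2(b), applied to $\sqrt\mu\,\varphi_j\in\mathcal K$, gives $\varphi_j^2/\mu\le C$ on $\Omega$.

Thus $\langle\varphi_j,\xi\rangle_\Omega$ has mean zero, variance at least $1/2$, and bounded fourth moment. By independence and Jensen's inequality, $\mathbb E\langle\varphi_j,\xi\rangle_+\ge c$. On the other hand, (1) and the inequality $1/(1+x)\ge1-\min(|x|,1)$ give
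$$\langle\varphi_j,\xi\rangle_+\le\sum\varphi_j\,\frac N{\sqrt\mu}\,\min(|\hat x|,1).$$
The sum $\Phi$ of the chosen $\varphi_j$ satisfies $\|\Phi\|^2\le CJ$ and $\|\Phi\|^2_{A^c}\le Ce^{-cd}J$. Sum over $j$, take expectations, and apply Cauchy–Schwarz separately on $A$ and $A^c$. This yields
$$cJ\le\mathbb E\sum_AN\min(\hat x^2,1)+e^{-cd}\,\mathbb E\sum_{A^c}N\min(\hat x^2,1).\tag{9}$$

We will choose universal constants $d$, then $t$, and then $u=te^{Cd^2}$. Ignore the first $10d$ cells, which contribute at most $Cd$ to $T$. We may assume that $T$ is much larger than this.

Put $u_j=\max_{I_j}\mu(y)\sqrt{y+1}$. Call cell $j$ *high* if $u_i\ge u$ for some $|i-j|\le3$, and *low* otherwise. Each cell contributes at most $C\min\{1,\mu(I_j)\}$ to $T$, and one of the two classes contributes at least $T/4$.

*High cells.* If they contribute at least $T/4$, then by (4) there are $cT/d$ cells on whose $d$-neighbourhoods $\mu(y)\sqrt{y+1}\ge t$. Discard those whose neighbourhood meets a non-dense block. By Lemma 1 this removes at most $Cd\,t^{-1/4}T$ cells. For large $t$ we are left with $J\ge cT/d$.

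Let $A$ be the union of the blocks that meet the remaining neighbourhoods. By (9), Lemma 2(e) and Lemma 1,
$$cT/d\le C\,\mathbb E\hat h^2+C(t^{-1/4}+e^{-cd})T .$$
Taking $d$ and then $t$ large gives $\mathbb E\hat h^2\ge cT$.

*Low cells.* By (1) with $\lambda=i^2$, we have $\max_{I_i}\hat\mu\ge cN(I_i)/i$. By (4), $\hat\mu\ge cN(I_i)/i$ throughout one neighbouring cell. So the cells $I_{i-1},I_i,I_{i+1}$ contribute at least $c$ to $\hat h^2$ whenever
$$N(I_i)\ge\max\{1,\ C\max(u_{i-1},u_i,u_{i+1})\}.$$

Let $j$ be low. If $u_{j-1},u_j,u_{j+1}$ are below a small constant, this event has probability at least $c\mu(I_j)$ for $i=j$. Otherwise (4) supplies $i$ with $|i-j|\le2$ and $\mu(I_i)\ge c$, and the event has probability at least $c(u)>0$. Summing over the low cells gives $\mathbb E\hat h^2\ge cT$ if they contribute at least $T/4$.

Together with (8), this completes the proof of Theorem 1. ∎

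## 7. Asymptotics for the regret

Write $\hat\delta=\delta^{\hat G}$. The regret of the NPMLE is $\mathbb E\mathcal L$, where
$$\mathcal L=\sum_yN(y)\{\hat\delta(y)-\delta(y)\}^2 .$$
In this section constants may depend on $a$ and $b$.

**Theorem 2.** *For $G\in\mathcal G(a,b)$ and $n\ge n_0(a,b)$,*
$$c\,\ell_n^{3/2}\le\mathbb E\mathcal L\le C\big(\ell_n^{3/2}+\ell_nD_n(G)\big).$$

The difficulty lies in the largest observations, where $\hat\delta$ is not bounded by a constant.

*Proof.* Recall that $a_0\le\delta\le b$ and $L=\max\{y:\mu(y)\ge1\}\sim\ell_n$. We have $\mu(y)/\mu(y+1)\asymp y+1$.

*Step 1: all but the largest counts.* Put $R=\sum_{y>L}(N+\mu)$. All moments of $R$, and of $\xi(y)$ for $y\le L$, are uniformly bounded. By (3), $V^2\le C(\|\xi\|^2_{[0,L]}+R)$.

Put $\bar v=(\hat\mu-\mu)/\sqrt{\hat\mu+\mu}$, so that $\|\bar v\|=V$. Direct calculation gives
$$\sqrt{\hat\mu(y)+\mu(y)}\;(\hat\delta-\delta)(y)=2\sqrt{(y+1)\bar\delta(y)}\;\bar v(y+1)-(\hat\delta+\delta)(y)\,\bar v(y),\tag{10}$$
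where $\bar\delta=(\hat\mu\hat\delta+\mu\delta)/(\hat\mu+\mu)$. Since $\hat\delta\le Y_{\max}=\max_iY_i$ and $N\le2\mu+\xi^2$, it follows that $\mathbb E\mathcal L^2\le CL^6$.

The event
$$\mathcal E=\Big\{\max_{y\le L}|\xi(y)|\le L^{1/4},\ \ R\le L,\ \ Y_{\max}\le L+6\Big\}$$
fails with probability at most $CL^{-6}$. Its complement thus contributes $O(1)$ to $\mathbb E\mathcal L$ and to $\mathbb EV^2$.

From now on we work on $\mathcal E$. There $V\le L$, so $|\hat\mu-\mu|\le CL^2\sqrt\mu$ on $[0,L]$. Both $\hat\mu/\mu$ and $N/\mu$ lie in $[1/2,2]$ on $[0,L-5]$.

By (10), the terms of $\mathcal L$ with $y\le L-6$ total at most $CLV^2$. The terms with $y\ge L+2$ have mean at most $CL^2\mu(L+2)\le CL$.

For the lower bound, (10) gives $\mathcal L\ge cL\,h_A^2(\hat\mu)-CV^2$ with $A=[L/4,3L/4]$. Apply (9) with $d\asymp J\asymp\sqrt L$. The blocks in $A$ are singletons with $\sum m_Q^{-1/4}\le C$, so Lemma 2(e) yields $\mathbb Eh_A^2(\hat\mu)\ge c\sqrt L$. Since $\mathbb EV^2\le CL$, the lower bound follows.

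By Theorem 1, it remains to show that each term with $L-5\le y\le L+1$ has mean at most $C(L^{3/2}+L\,\mathbb EV^2)$.

*Step 2: the small atoms.* Put $\kappa=\sqrt{a_0L/8}$ and $s_0=\lceil\log^2L\rceil$. Let $g$ be the part of $\hat\mu$ coming from atoms above $\kappa$. We claim that
$$|\hat\mu-\mu-g|\le L^{-10}\sqrt\mu\qquad\text{on }[L-s_0,\infty).\tag{11}$$
We compare moments through a nonnegative polynomial, in the spirit of Wu and Yang (2020) and Zhang and Volgushev (2026).

Write $y!\mu(y)=\int\lambda^yd\nu$ and $y!\hat\mu(y)=\int\lambda^yd\hat\nu$. Put $\omega(y)=y!\sqrt{\mu(y)}$, so that $\omega(y+1)\ge2\kappa\,\omega(y)$ for $y\ge L/2$. Let
$$\alpha=a_0/4,\qquad k=\lceil L^{1/4}\rceil,\qquad z=L-2s_0,\qquad P_y(\lambda)=\lambda^{y-2k}(\lambda-\alpha)^{2k}\ge0 .$$
Note that $(1\pm\alpha/\kappa)^{2k}\to1$.

Splitting at $\lambda=\alpha$ gives $\int P_z\,d\nu\le(e^{-ck}+4^{-z})\,z!\mu(z)\le\omega(z)$, because $\mu(z)\le(CL)^{2s_0+1}$. Expanding $P_z$ and using Step 1 then gives $\int P_z\,d\hat\nu\le CL^2\omega(z)$.

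Let $\sigma=\hat\nu|_{[0,\kappa]}-\nu$ and $B_y=L^2\omega(z)\kappa^{y-z}$, and put $e_y=|\int\lambda^yd\sigma|/B_y$. Since $P_z\ge\lambda^z/2$ above $\kappa$, the last bound and Step 1 give $e_y\le C$ for $z-2k\le y<z$.

For $y\ge z$ we have $|\int P_y\,d\sigma|\le CB_y$. Expanding $P_y$ gives
$$e_y\le C+\big\{(1+\alpha/\kappa)^{2k}-1\big\}\max_{1\le j\le2k}e_{y-j}.$$
By induction $e_y\le C$ for all $y\ge z$. Since $B_y\le L^22^{z-y}\omega(y)$, this proves (11). In particular $\hat\mu\ge\mu/2$ on $[0,L+2]$.

*Step 3: the large atoms.* Put $K=\sqrt{2bL}/\kappa$, a constant that is at least 4. Let $g_2$ be the part of $g$ coming from atoms above $2K\sqrt{2bL}$. For $y\le L$,
$$\frac g{\sqrt\mu}(y)\le K\,\frac g{\sqrt\mu}(y+1),\qquad\frac{g_2}{\sqrt\mu}(y)\le\frac1{2K}\,\frac{g_2}{\sqrt\mu}(y+1).\tag{12}$$
Define
$$U^2=\sum_{y\ge L-s_0}\frac{g_2\,g}{\hat\mu},\qquad Z=1+R+\sum_{y\le L}2^{y-L}|\xi(y)| .$$
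Then $g_2(y)/\sqrt{\hat\mu(y)}\le C2^{y-L}U$ for all $y\le L$. This is immediate for $y\ge L-5$, and follows from (12) for smaller $y$.

Equality in (1) gives $\sum g_2(\hat\mu-N)/\hat\mu=0$. Use (11) on $[L-s_0,L]$, Step 1 to its left, and $g_2\le g\le\hat\mu$ to its right. This yields $U^2\le CUZ+R$, so $U\le CZ$. In particular $g_2^2\le CZ^4(\mu+1)$ on $[L-s_0,L+2]$.

For $L-5\le y\le L+1$, (11) implies
$$|\hat\delta(y)-\delta(y)|\le CL^{-7}+C\sqrt L\,\frac{g(y)}{\hat\mu(y)}+CL\,\frac{g_2(y+1)}{\hat\mu(y)} .$$
The first two terms contribute at most $CL(V^2+Z^2)$ to $\mathcal L$. It remains to bound
$$\mathcal T_y=L^2N(y)\,g_2(y+1)^2/\hat\mu(y)^2 .$$

We use the Poisson identity $\mathbb E\,N(y)f(N)=\mu(y)\,\mathbb Ef(N+1_y)$. The variable $Z$ has bounded moments, and changes by at most 1 when an observation is added.

If $y<L$, then $\mathcal T_y\le CLZ^4N(y)/\mu(y)$. If $y\ge L$ and $Y_{\max}>y$, then
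$$\mathcal T_y\le CL^2Z^4N(y)\,\mu(y)^{-2}\sum_{y'>y}N(y').$$
Both bounds have mean at most $CL$.

*Step 4: the largest observation.* The remaining case is $y=Y_{\max}=m$, with $m\in\{L,L+1\}$. At a positive atom $\lambda$, the left side of (1) and its derivative both vanish. Hence
$$\sum_y(y-m)\,p_\lambda(y)\{N(y)/\hat\mu(y)-1\}=0 .$$
Multiply by $\lambda$ and integrate over the mixing measure of $g_2$. Since $N=0$ beyond $m$, we get
$$g_2(m+2)\le\sum_{j=1}^mj\,g_2(m-j+1)\,\frac{(\hat\mu-N)_+}{\hat\mu}(m-j).$$

By (11) and (12), or by Step 1 when $m-j<L-s_0$,
$$\frac{(\hat\mu-N)_+}{\sqrt\mu}(m-j)\le CK^j\Big(Z+\frac{g(m)}{\sqrt{\mu(m)}}\Big).$$
By (12) and the inequality $j(m-j+1)\ge m$,
$$\frac{g_2(m-j+1)}{\sqrt{\mu(m-j)}}\le C(2K)^{-j}\sqrt{\frac jL}\ \frac{g_2(m)}{\sqrt{\mu(m)}} .$$
Log-convexity gives $g_2(m+1)^2\le2g_2(m)g_2(m+2)$. Combining these bounds, with the sequences on the right evaluated at $m$,
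$$\frac{g_2(m+1)^2}{\hat\mu(m)^2}\le\frac C{\sqrt L}\,\frac{g_2^2}{\hat\mu^2}\Big(\frac Z{\sqrt\mu}+\frac g\mu\Big)\le\frac{C(ZU+U^2)}{\sqrt L\,\mu}.$$
Thus $\mathcal T_m\le CL^{3/2}Z^2N(m)/\mu(m)$, which has mean at most $CL^{3/2}$. ∎

**Remarks:**

1. Let $G=(1-\epsilon)G_0+\epsilon G_1\in\mathcal G(a,b)$, where $G_0$ has $k$ atoms and both components lie on $[0,b]$. Then $H^2(f_G,f_{G_0})\le\epsilon^2\sum(f_{G_1}-f_{G_0})^2/f_G\le C\epsilon^2$, so $D\le k+Cn\epsilon^2$. The regret therefore has exact order $\ell_n^{3/2}$ whenever $k+n\epsilon^2=O(\sqrt{\ell_n})$. This covers the finitely supported priors and the very sparse arrays discussed by BGR. More generally, the NPMLE has smaller order of regret than Robbins' rule whenever $D=o(\ell_n)$.

2. At finitely supported priors, the NPMLE over a known compact set attains parametric rates (Zhang and Volgushev, 2026). The lower bounds above show that the compactness restriction cannot be removed.

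3. The two bounds of Theorem 1 match up to constants when $G\in\mathcal G(a,b)$, and for any prior with $D+T\ge Cr_n$. We have not determined the smallest additive term valid for all priors. The bounds of Theorem 2 match only when $D=O(\sqrt{\ell_n})$.
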